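\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S^{d-1}}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Oo}{\mathcal O}
\newcommand{\Rr}{\mathcal R}
\newcommand{\W}{\mathrm W_2}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Diff}{\mathrm{Diff}_0}
\newcommand{\slie}{\mathfrak{sl}(d)}
\DeclareMathOperator{\tr}{tr}
\setlist[enumerate]{label=\upshape(\roman*)}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title{Sharp Depth Normalizations for Multi-Headed Transformers:\\
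Robustness, M\"obius Rigidity and Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Deep networks are often stabilized by letting their weights decay along the layers. For mean-field multi-headed attention on the sphere, Massucco, Del Grande, Carioni, Brune and Sch\"onlieb proposed to measure robustness by the squared $L^2$ norm $M$ of the weights over depth, and to keep it bounded by a normalization of order $1/t$. In this paper, we determine what this norm controls. We prove that, for any depth and any number of heads, the token flow is a M\"obius map composed with an $e^{2M}$-bi-Lipschitz map, and that forming two clusters of diameter $\varepsilon$ from a bounded density costs exactly $M=\log(1/\varepsilon)+O(1)$. On the other hand, the M\"obius factor is free: with arbitrarily small $M$, one head moves any finite generic family of prompts by independently chosen M\"obius maps, up to an arbitrarily small error. For weights bounded by a non-increasing profile $\rho(t)$, we obtain two sharp thresholds. Robustness uniformly in depth holds if and only if $\rho\in L^1$. Approximate measure-to-measure interpolation is possible if and only if $\rho\notin L^2$, and then one symmetric tied head without a perceptron suffices. The $1/t$ normalization has neither property. Finally, we identify the largest $\omega$-limit sets in each regime and attain them with weights of arbitrarily small total variation.
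\end{abstract}

\textbf{AMS subject classifications (MSC2020):} 68T07, 35Q93, 93B05, 93B27, 49Q20.

\section{Introduction}

A transformer \cite{vaswani} processes a prompt by moving its tokens through a long sequence of attention layers. When depth is treated as time, the tokens become interacting particles on a sphere and their distribution solves a nonlocal continuity equation \cite{sander,GLPR,burger}. Two requirements on this evolution compete with each other. The output should depend stably on the prompt, however deep the network is, and the network should be able to send different prompts to unrelated targets.

Massucco, Del Grande, Carioni, Brune and Sch\"onlieb \cite{source} studied the first requirement for many heads whose weights change with depth. They state a Gr\"onwall estimate whose exponent is the squared $L^2$ norm of the weights, and infer that a normalization of order $1/t$ makes the amplification of errors independent of depth \cite[Remark 5.2]{source}. Square summability is indeed the stability criterion for residual networks with centred random weights \cite{hayou}. They also study the $\omega$-limit sets for weights of finite total variation, and ask for a broader classification of these sets.

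The second requirement has been approached by control theory. Geshkovski, Rigollet and Ruiz-Balet \cite{GRR} approximately match $N$ input measures with $N$ targets in dimension $d\ge3$. They separate the inputs by attention and then reshape them with a perceptron. For finite sequences, controllability and interpolation results are given in \cite{AL,AFZ,MB}. To our knowledge, it was not known how fast the weights may decay before interpolation becomes impossible.

Our starting point comes from the theory of synchronization. With uniform attention, the tokens follow a Kuramoto model. Such models evolve by M\"obius maps and conserve cross-ratios \cite{WS,MMS,lohe,LMS}, which prevents the formation of several clusters \cite{gong,HKPR}; see also \cite{Li} for linear attention. Softmax attention breaks these conservation laws, and we show that the norm introduced in \cite{source} is a sharp bound for the defect. This leads to the goal of this paper: \emph{to determine exactly which depth normalizations make attention robust, and which ones leave it expressive}.

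\subsection{Mathematical framework and main results}

Let $d\ge2$ and let $\Pp$ be the set of probability measures on $\Sp$, which we call prompts. We work in the softmax setting of \cite{source}, where each head is a symmetric matrix $D=Q^\top K=V$ and the heads at depth $t$ have distribution $\Theta_t$. With $P_x^\perp=I-xx^\top$, the Transformer PDE is
\begin{equation}\label{eq:pde}
\partial_t\mu_t+\operatorname{div}\big(\mu_t\,P_x^\perp a_t[\mu_t](x)\big)=0,
\qquad
a_t[\mu](x):=\int\frac{\int e^{\ip{x}{Dy}}Dy\dd\mu(y)}{\int e^{\ip{x}{Dy}}\dd\mu(y)}\dd\Theta_t(D).
\end{equation}
Writing $\|\cdot\|$ for the operator norm, we define the mean head and the \emph{cost} by
\[
\bar D_t:=\int D\dd\Theta_t(D),\qquad M(t):=\int_0^t\!\!\int\|D\|^2\dd\Theta_s(D)\dd s .
\]
The cost is the quantity $M_\theta$ of \cite{source}. A \emph{profile} is a non-increasing function $\rho:[0,\infty)\to(0,\infty)$, and $\Theta$ \emph{obeys} $\rho$ if $\|D\|\le\rho(t)$ on the support of $\Theta_t$ for every $t$.

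Our lower bounds rest on a factorization. The map that sends each input token to its position at depth $t$ is a M\"obius map composed with an $e^{2M(t)}$-bi-Lipschitz map. Our constructions show that the cost places no restriction on the first factor, even when many prompts share the same weights, and that the second factor can be chosen freely once $\int\rho^2=\infty$. For non-atomic prompts that are admissible in the sense of Definition~\ref{def:generic}, the outcome is as follows.

\begin{center}
\begin{tabular}{l|c|c|c}
 & $\rho\in L^1$ & $\rho\in L^2\setminus L^1$ & $\rho\notin L^2$\\ \hline
Lipschitz constant bounded in depth & yes & no & no\\
$N$ prompts steered near any $N$ tokens & no & yes & yes\\
$N$ prompts steered near any $N$ measures & no & no & yes\\
largest $\omega$-limit set & a point & closure of a M\"obius orbit & $\Pp$
\end{tabular}
\end{center}

For $\rho(t)=(1+t)^{-\alpha}$, the columns correspond to $\alpha>1$, $\frac12<\alpha\le1$ and $\alpha\le\frac12$. The normalization of \cite{source} lies in the middle column, and no profile guarantees robustness while allowing interpolation. For absolutely continuous prompts, admissibility only excludes the coincidences that the symmetry $x\mapsto-x$ makes permanent, so it cannot be weakened.

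\subsection{Summary of main contributions and plan of the paper}

After collecting the geometric tools in Section~\ref{sec:setting}, we prove the following results.
\begin{itemize}
\item \textbf{The sharp robustness estimate.} The Gr\"onwall exponent of \cite{source} needs the additional term $2\int\|\bar D_t\|\dd t$, with optimal constant $2$ (Theorem~\ref{thm:robust}).
\item \textbf{M\"obius rigidity and the cost of clustering.} We prove the factorization above (Theorem~\ref{thm:rigid}) and compute the cost of two clusters up to an additive constant (Theorem~\ref{thm:clusters}).
\item \textbf{Interpolation at the optimal decay.} We characterize the targets that can be approached at vanishing cost, and prove interpolation by pure attention under every profile outside $L^2$ (Theorem~\ref{thm:interp}). The underlying controllability results occupy Section~\ref{sec:control}.
\item \textbf{Long-time behavior.} At finite cost, a non-atomic prompt has no limit point with two clusters. Under finite total variation alone, a trajectory can be dense in $\Pp$ (Theorem~\ref{thm:omega}).
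\end{itemize}
The proofs use the model of \cite{source} but none of its theorems.

\section{From the Transformer PDE to the M\"obius group}\label{sec:setting}

\subsection{The attention field}

We equip $\Pp$ with the Wasserstein distance $\W$ of the Euclidean metric. We write $\Psi\mu$ for the push-forward of $\mu$ by $\Psi$, and $\check\mu$ for its push-forward by $x\mapsto-x$. Let $m(\mu)$ and $\Sigma(\mu)$ be the mean and the covariance of $\mu$, and set $J(\mu):=I-\int xx^\top\dd\mu$. We call $\mu$ \emph{centred} if $m(\mu)=0$.

A \emph{weight path} is a Borel family $(\Theta_t)_{t\ge0}$ of probability measures on $\Sym(d)$ whose supports are bounded on bounded time intervals. It is \emph{$H$-headed} if $\Theta_t=\frac1H\sum_h\delta_{D^{(h)}_t}$ with $D_t^{(h)}$ smooth in $t$. In that case its \emph{variation} is $\int_0^\infty\max_h\|\dot D^{(h)}_t\|\dd t$, which controls the length $\int|\dot\Theta_t|\dd t$ used in \cite{source}.

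For $\xi\in\R^d$, let $\mu^\xi$ be the probability measure proportional to $e^{\ip\xi y}\mu$. Then $a_t[\mu](x)=\int D\,m(\mu^{Dx})\dd\Theta_t$ for all $x\in\R^d$. Since $\nabla_\xi m(\mu^\xi)=\Sigma(\mu^\xi)$ and $0\le\Sigma\le I$, we have
\begin{gather}
0\le\nabla a_t[\mu](x)=\int D\,\Sigma(\mu^{Dx})D\dd\Theta_t\le\dot M(t)\,I,\label{eq:jac}\\
a_t[\mu](x)=\bar D_t\,m(\mu)+\int\!\!\int_0^1D\,\Sigma(\mu^{sDx})Dx\dd s\dd\Theta_t.\label{eq:expand}
\end{gather}
The moments of $\mu^\xi$ are ratios of integrals of smooth functions, with denominator at least $e^{-|\xi|}$. Hence
\begin{equation}\label{eq:covlip}
\|\Sigma(\mu^\xi)-\Sigma(\nu^\zeta)\|\le C_R\big(\W(\mu,\nu)+|\xi-\zeta|\big)\qquad\text{for }|\xi|,|\zeta|\le R .
\end{equation}
By the classical theory \cite{dobrushin}, \eqref{eq:pde} is well posed forward and backward in time. Its solution is $\mu_t=\Phi_t\mu_0$, where the \emph{token flow} $\Phi_t$ is the flow of $P_x^\perp a_t[\mu_t]$. It depends on $\mu_0$ and belongs to the group $\Diff$ of smooth diffeomorphisms isotopic to the identity. If $\mu_t$ is a solution, so is $\check\mu_t$.

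We will use twice the following identity. If $\dot x=P_x^\perp a$ and $\dot y=P_y^\perp b$ on the sphere, then $\ip{x-y}{x}=\ip{y-x}{y}=\frac12|x-y|^2$ gives
\begin{equation}\label{eq:two}
\frac12\frac{\mathrm d}{\mathrm dt}|x-y|^2=\ip{x-y}{a-b}-\frac{\ip xa+\ip yb}{2}\,|x-y|^2 .
\end{equation}

\subsection{M\"obius maps and centred measures}

Let $(u|v)=u_0v_0-\sum_{i\ge1}u_iv_i$ on $\R^{1+d}$. The M\"obius group $G=\SO_0(1,d)$ acts on $\Sp$ through the rays spanned by the vectors $(1,x)$, and it is transitive on ordered pairs of distinct points. For $b\in\R^d$, set
\[
\beta_b:=\begin{pmatrix}0&b^\top\\ b&0\end{pmatrix},\qquad T_b:=\exp\beta_b .
\]
Then $s\mapsto T_{sb}$ is the flow of $P_x^\perp b$, so that
\begin{equation}\label{eq:dm}
\frac{\mathrm d}{\mathrm ds}\,m(T_{sb}\mu)=J(T_{sb}\mu)\,b .
\end{equation}
For a unit vector $w$, in stereographic coordinates with $w$ at $0$ and $-w$ at $\infty$, the map $T_{sw}$ is multiplication by $e^{-s}$. The polar decomposition $(z,k)\mapsto T_zk$ is a diffeomorphism from $\R^d\times\SO(d)$ onto $G$. It implies the usual convergence property:
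\begin{enumerate}[label=(\textbf{C})]
\item\label{conv} every sequence in $G$ has a subsequence that converges either in $G$ or, locally uniformly away from one point $q$, to a constant $p$.
\end{enumerate}
We denote by $\Oo(\mu)$ the closure of the orbit $G\mu$ in $\Pp$.

\begin{lemma}\label{lem:orbit}
The set $\Oo(\mu)$ consists of $G\mu$ and of the measures $(1-c)\delta_p+c\,\delta_{p'}$ with $c=\mu(\{q\})$ and $p,p',q\in\Sp$. In particular, it contains all Dirac masses. If $g_n\in G$ and $\Psi_n$ converges uniformly to a homeomorphism $\Psi$, then every limit point of $g_n\Psi_n\mu$ lies in $\Oo(\Psi\mu)$.
\end{lemma}

\begin{proof}
As $s\to\infty$, $T_{-sq}\mu\to(1-c)\delta_{-q}+c\,\delta_q$. By transitivity on pairs, all the listed measures lie in $\Oo(\mu)$. Now let $g_n\Psi_n\mu\to\nu$ and apply \ref{conv}. In the first case, $\nu\in G\Psi\mu$. In the second, $g_n\Psi_n\to p$ pointwise away from $\Psi^{-1}(q)$, and we may assume that the images of this point converge to some $p'$. Then $\nu=(1-c)\delta_p+c\,\delta_{p'}$ with $c=(\Psi\mu)(\{q\})$. This proves the last claim, and the choice $\Psi_n=\mathrm{id}$ completes the first.
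\end{proof}

Let $\Pp^\circ$ be the open set of measures with no atom of mass at least $\frac12$. Such a measure is not supported on two points, so $J(\mu)>0$. The first part of the next lemma is the conformal barycentre of Douady and Earle \cite{DE}. We include the short proof.

\begin{lemma}\label{lem:centre}
Let $\mu\in\Pp^\circ$.
\begin{enumerate}
\item The orbit $G\mu$ contains a centred measure $\mu^c$, and $g\mu^c$ is centred if and only if $g\in\SO(d)$.
\item Every solution of $\dot g=-\beta_{m(g\mu^c)}\,g$ is bounded for $t\ge0$ and accumulates only on $\SO(d)$.
\item The number $\tau(\mu):=\tr\big(\Sigma(\mu^c)^2\big)$ is well defined, $G$-invariant, smaller than $1$ and continuous on $\Pp^\circ$. If the maps $\Psi_\lambda$ depend real-analytically on a parameter $\lambda$ in the uniform norm and $\Psi_\lambda\mu\in\Pp^\circ$, then $\tau(\Psi_\lambda\mu)$ is real-analytic in $\lambda$.
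\end{enumerate}
\end{lemma}

\begin{proof}
Let $U(g):=\int\log\big(g(1,x)\big)_0\dd\mu(x)$. Its derivative along $\dot g=\beta_bg$ is $\ip{b}{m(g\mu)}$. By compactness, there are $r,\kappa>0$ such that $\mu\{1+\ip wx<r\}\le\frac12-\kappa$ for all unit vectors $w$. Therefore, for $s\geq0$ and $k\in\SO(d)$,
\[
U(T_{sw}k)=\int\log\big(\cosh s+\ip{w}{kx}\sinh s\big)\dd\mu\ge2\kappa s-C .
\]
So $U$ has compact sublevel sets, and a minimizer yields $\mu^c$. By \eqref{eq:dm}, $\ip{w}{m(T_{sw}k\mu^c)}>0$ for $s>0$, which proves (i). For (ii), take $\mu=\mu^c$. Then $\dot U=-|m(g\mu^c)|^2$, and LaSalle's principle applies.

By (i), $\tau$ is well defined and invariant. It is smaller than $1$ because $\Sigma(\mu^c)$ has trace one and rank at least two. The differential of $b\mapsto m(T_b\mu^c)$ at $0$ is the invertible matrix $J(\mu^c)$, so continuity and analyticity follow from the implicit function theorem.
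\end{proof}

\begin{defi}\label{def:generic}
A family $X=(\mu_1,\dots,\mu_N)$ is \emph{generic} if $\mu_j\in\Pp^\circ$ and $m(\mu_j)\ne0$ for all $j$, and the numbers $\tau(\mu_j)$ are pairwise distinct. It is \emph{admissible} if it is generic, or if all $\mu_j$ are absolutely continuous and the $2N$ measures $\mu_j,\check\mu_j$ are pairwise distinct.
\end{defi}

\begin{remark}\label{rem:generic}
For $n\ge4$, almost every family of $n$-token empirical measures is generic. Indeed, $\tau$ is analytic on the configurations of $n$ distinct points, and these form a connected set up to relabelling. It is not constant: it equals $\frac12$ on a regular planar polygon, and it is larger on a planar configuration made of antipodal pairs close to one axis, together with an equilateral triangle if $n$ is odd. In particular, generic families are open and dense in $\Pp^N$.
\end{remark}

\section{Robustness and rigidity}\label{sec:rigid}

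\subsection{The optimal dependence on the input}

We first identify the correct Gr\"onwall exponent.

\begin{thm}\label{thm:robust}
Suppose that $\|D\|\le R$ on the support of every $\Theta_t$. Then any two solutions of \eqref{eq:pde} satisfy
\[
\W(\mu_t,\nu_t)\le\exp\Big(2\int_0^t\|\bar D_s\|\dd s+(1+C_R)M(t)\Big)\W(\mu_0,\nu_0).
\]
For every profile $\rho$, there is a weight path obeying $\rho$ for which $\mu_0\mapsto\mu_t$ has Lipschitz constant at least $\exp(2\int_0^t\rho)$. Consequently, the Lipschitz constants are bounded over all depths and all paths obeying $\rho$ if and only if $\rho\in L^1$.
\end{thm}

\begin{proof}
Transport an optimal coupling of $\mu_0,\nu_0$ by the two token flows, and let $\Delta(t)^2$ be the mean of $|x-y|^2$, so that $\W(\mu_t,\nu_t)\le\Delta$. By \eqref{eq:expand}, $\ip{x}{a_t[\mu](x)}\ge-\|\bar D_t\|$ for every $\mu$. By \eqref{eq:jac}--\eqref{eq:covlip},
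\[
|a_t[\mu_t](x)-a_t[\nu_t](y)|\le\dot M\,|x-y|+\big(\|\bar D_t\|+C_R\dot M\big)\Delta .
\]
Averaging \eqref{eq:two} gives $\frac12\frac{\mathrm d}{\mathrm dt}\Delta^2\le\big(2\|\bar D_t\|+(1+C_R)\dot M\big)\Delta^2$, and the estimate follows.

For the lower bound, let $D_*=e_1e_1^\top-e_2e_2^\top$ and $\Theta_t=\delta_{\rho(t)D_*}$. A Dirac mass at $x$ moves to the normalization of $\exp(D_*\int_0^t\rho)\,x$. This map fixes $e_2$, and its differential there multiplies $e_1$ by $\exp(2\int_0^t\rho)$. The last claim follows since an integrable profile is also square integrable.
\end{proof}

\begin{remark}
For $\rho(t)=c/(1+t)$, the worst Lipschitz constant is of exact order $(1+t)^{2c}$, although $M(\infty)\le c^2$. Hence the bound $C_1e^{C_2M(t)}$ of \cite[Remark 5.2]{source}, stated there for a distance equivalent to $\W$, cannot hold in general with constants independent of depth. It does hold for bounded weights with $\bar D_t\equiv0$. The example also applies if the sign of the velocity in \eqref{eq:pde} is reversed, after replacing $D_*$ by $-D_*$.
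\end{remark}

\subsection{M\"obius rigidity of the token flow}

The cost does control the token flow once a M\"obius map is factored out. For four distinct points, define the cross-ratio
\[
[x,x',y,y']:=\frac{|x-y|\,|x'-y'|}{|x-x'|\,|y-y'|}.
\]

\begin{thm}\label{thm:rigid}
For every weight path and every $\mu_0\in\Pp$, the following hold.
\begin{enumerate}
\item The map $\Phi_t$ multiplies each cross-ratio by a factor in $[e^{-2M(t)},e^{2M(t)}]$.
\item We have $\Phi_t=g_t\circ\Psi_t$, where $g_t\in G$ and
$e^{-2M(t)}|x-y|\le|\Psi_t(x)-\Psi_t(y)|\le e^{2M(t)}|x-y|$.
\item If $M(\infty)<\infty$, the factors can be chosen so that $\Psi_t$ converges uniformly to a bi-Lipschitz homeomorphism $\Psi_\infty$ as $t\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Set $\Lambda_t(x):=\exp\int_0^t\ip{\Phi_s(x)}{a_s[\mu_s](\Phi_s(x))}\dd s$. We divide \eqref{eq:two} by $|x-y|^2$ and integrate in time. By \eqref{eq:jac}, the first term on the right contributes between $0$ and $\dot M$. Therefore
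\begin{equation}\label{eq:factor}
\Lambda_t(x)\Lambda_t(y)\,|\Phi_t(x)-\Phi_t(y)|^2=e^{2r_t(x,y)}|x-y|^2,\qquad 0\le r_t(x,y)\le M(t),
\end{equation}
with $r_t(x,y)$ non-decreasing in $t$. The factors $\Lambda_t$ cancel in a cross-ratio, and (i) follows.

For (ii), lift the flow to the light cone by $L(x):=\Lambda_t(x)\,(1,\Phi_t(x))$. Then \eqref{eq:factor} reads $(L(x)|L(y))=e^{2r_t(x,y)}(1-\ip xy)$. Let $\mathrm dy$ be the normalized surface measure and $\ell:=\int L(y)\dd y$. Since $\int(1-\ip xy)\dd y=1$, both
\[
h_t(x):=(L(x)|\ell)=\int e^{2r_t(x,y)}(1-\ip xy)\dd y\qquad\text{and}\qquad c_t^2:=(\ell|\ell)=\int h_t(x)\dd x
\]
lie in $[1,e^{2M(t)}]$. The vector $\ell$ is future timelike, so $\ell=g_t(c_t,0)$ for some $g_t\in G$. Put $\Psi_t:=g_t^{-1}\circ\Phi_t$. The vector $g_t^{-1}L(x)$ is a multiple of $(1,\Psi_t(x))$, and pairing it with $(c_t,0)$ shows that the multiple is $h_t(x)/c_t$. Hence
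\begin{equation}\label{eq:psi}
|\Psi_t(x)-\Psi_t(y)|^2=\frac{c_t^2\,e^{2r_t(x,y)}}{h_t(x)h_t(y)}\,|x-y|^2,
\end{equation}
and the fraction lies in $[e^{-4M(t)},e^{4M(t)}]$.

If $M(\infty)<\infty$, then $r_t$ converges monotonically, so the right-hand side of \eqref{eq:psi} converges. The family $(\Psi_t)$ is relatively compact by the Arzel\`a--Ascoli theorem. Its limit points are bi-Lipschitz of degree one, hence homeomorphisms. By \eqref{eq:psi}, any two of them differ by an isometry of degree one, that is, by a rotation. Absorbing suitable rotations in $g_t$ gives (iii).
\end{proof}

\begin{remark}\label{rem:untied}
The identity \eqref{eq:factor} does not require symmetric or tied weights. With arbitrary score matrices $D$ and value matrices $V$, the Jacobian in \eqref{eq:jac} is $\int V\Sigma D^\top\dd\Theta_t$. Thus \eqref{eq:factor} holds with $|r_t|\le\widetilde M(t):=\int_0^t\!\int\|D\|\|V\|\dd\Theta_s\dd s$, and cross-ratios change by a factor of at most $e^{4\widetilde M(t)}$.
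\end{remark}

\section{Controllability of the small-weight dynamics}\label{sec:control}

In this section we study the two leading terms of \eqref{eq:expand} as control systems acting on several prompts at once.

\subsection{First- and second-order steps}

Let $D\in\Sym(d)$ with $\|D\|\le1$. A \emph{first-order step}, respectively a \emph{second-order step}, of duration $\sigma$ evolves a measure for time $\sigma$ with the velocity
\[
P_x^\perp D\,m(\mu),\qquad\text{respectively}\qquad P_x^\perp D\,\Sigma(\mu)Dx .
\]
A \emph{program} is a finite sequence of steps, and it is first-order if all its steps are. It defines a continuous map of $\Pp$, which we apply to each entry of a family $X\in\Pp^N$. Let $\Rr_1(X)$ be the closure of the set of images of $X$ under first-order programs, and $\Rr_2(X)$ the same for all programs. By continuity,
\begin{equation}\label{eq:trans}
Y\in\Rr_p(X)\quad\Longrightarrow\quad\Rr_p(Y)\subseteq\Rr_p(X),\qquad p=1,2.
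\end{equation}

For $D=ww^\top$ with $|w|=1$, both steps are explicit. Let $E_v(x)$ be the normalization of $\exp(vv^\top)x$, so that $s\mapsto E_{\sqrt s\,w}$ is the flow of $\ip wxP_x^\perp w$.
\begin{enumerate}[label=(\textbf{S\arabic*})]
\item\label{S1} The first-order step moves $\mu$ along $T_{sw}\mu$, with $\dot s=\ip{w}{m(T_{sw}\mu)}$. This speed is non-decreasing in $s$ by \eqref{eq:dm}. So $\mu$ is fixed if $\ip w{m(\mu)}=0$, and $s\to\infty$ if $\ip w{m(\mu)}>0$.
\item\label{S2} The second-order step moves $\mu$ along $E_{\sqrt s\,w}\mu$, and $\dot s\in[0,1]$ is the current variance of $\ip wx$. This variance remains positive if it is positive initially, since $\ip{w}{E_{\sqrt s\,w}(x)}$ is a strictly increasing function of $\ip wx$. In that case every $s\geq0$ is reached in finite time.
\end{enumerate}

The next lemma transfers programs to the Transformer PDE.

\begin{lemma}\label{lem:realize}
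Fix a program, a profile $\rho$ and $\eta>0$. Assume $\rho\notin L^1$ if the program is first-order, and $\rho\notin L^2$ otherwise. Then there is a two-headed path obeying $\rho$, with weights compactly supported in $(0,\infty)$, such that:
\begin{enumerate}
\item for every initial measure, the solution passes within $\eta$ of the outcome of each step and ends within $\eta$ of the outcome of the program;
\item its variation is at most $\eta$;
\item its cost is at most $\eta$ plus the total duration of the second-order steps.
\end{enumerate}
One head suffices if the program is first-order, or if only \textup{(i)} is required.
\end{lemma}

\begin{proof}
Consider a step of order $p$ with data $D,\sigma$, and let $0<\delta\le1$. Mollifying $\min(\rho,\delta)$ over $[t,t+1]$ gives a smooth non-increasing minorant whose $p$-th power is not integrable. Multiplying it by a cutoff and a constant, we obtain a smooth function $\gamma$, compactly supported after the intervals used for the previous steps, with
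\[
0\le\gamma\le\min(\rho,\delta),\qquad\int|\dot\gamma|\dd t\le3\delta,\qquad\int\gamma^p\dd t=\sigma .
\]
If $p=1$, let both heads be $\gamma(t)D$. If $p=2$, let them be $\pm\gamma(t)D$. By \eqref{eq:expand} and \eqref{eq:covlip}, uniformly in $x$ and $\mu$,
\[
a_t[\mu](x)=\gamma\,\big(Dm(\mu)+O(\delta)\big),\qquad\text{respectively}\qquad a_t[\mu](x)=\gamma^2\big(D\Sigma(\mu)Dx+O(\delta)\big).
\]
The step velocities are Lipschitz in $(x,\mu)$. Comparing the solution at time $t$ with the step at time $\int_0^t\gamma^p$, Gr\"onwall's lemma bounds the final error by $e^{C\sigma}(\text{initial error}+C\sigma\delta)$. The cost is at most $\delta\sigma$ if $p=1$ and at most $\sigma$ if $p=2$. Since there are finitely many steps, (i)--(iii) hold for small $\delta$.

To realize a second-order step with one head, choose $\int\gamma^2=2\sigma$ and use the head $\gamma(t)\sin(nt)D$. As $n\to\infty$, the classical averaging theorem gives convergence, uniformly in the initial measure, to the dynamics in which $\Theta_t$ is the law of $\gamma(t)\sin(\phi)D$ with $\phi$ uniform. Its attention field is $\frac12\gamma^2(D\Sigma(\mu)Dx+O(\delta))$, and we conclude as before.
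\end{proof}

\subsection{Simultaneous control on M\"obius orbits}

A first-order step applies one matrix to all the prompts. To show that they can nevertheless be moved independently, we drive all their means close to zero and compute Lie brackets there. The following lemma treats the limiting system. For a $d\times d$ matrix $C$, define a vector field on $\R^d\times\mathfrak{so}(d)$ by
\[
Z_C(y,A):=\big(Cy,\,-\tfrac12\,y\wedge Cy\big),\qquad y\wedge v:=yv^\top-vy^\top .
\]

\begin{lemma}\label{lem:lie}
Let $J_1,\dots,J_N$ be pairwise distinct positive definite matrices. The Lie algebra $\mathfrak h$ generated by the fields $(Z_{DJ_1},\dots,Z_{DJ_N})$, $D\in\Sym(d)$, spans the tangent space of $(\R^d\times\mathfrak{so}(d))^N$ at every point where all $y_j\ne0$.
\end{lemma}

\begin{proof}
Each block of an element of $\mathfrak h$ has the form $(Cy,q(y))$, where $q$ is a quadratic form with values in $\mathfrak{so}(d)$. We call $C$ its linear part. Up to sign, the linear part of a bracket is the commutator of the linear parts, and two blocks with zero linear part commute.

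\textbf{Step 1: the linear parts.} We use the Goursat--Ribet argument, see \cite{ribet}. Let $\mathfrak a\subseteq\slie^N$ be generated by the traceless parts of $(DJ_1,\dots,DJ_N)$. Each projection $\pi_j:\mathfrak a\to\slie$ is onto, because $J_j^{1/2}(DJ_j)J_j^{-1/2}$ runs over $\Sym(d)$ and the traceless symmetric matrices generate $\slie$.

Suppose that $\ker\pi_i=\ker\pi_j$. Then $\pi_j\pi_i^{-1}$ is an automorphism of $\slie$, so it preserves the Killing form and hence $\tr(C^2)$. For $D=ww^\top$, this quantity equals $(1-\frac1d)\ip{w}{J_jw}^2$ in block $j$. Thus $J_i=J_j$ and $i=j$.

For $i\ne j$, the kernels are therefore distinct and of equal dimension. So $\pi_j(\ker\pi_i)$ is a nonzero ideal of the simple algebra $\slie$, and equals $\slie$. Iterated brackets of the ideals $\ker\pi_i$, $i\ne j$, vanish outside block $j$ and project onto $\slie$. Hence $\mathfrak a=\slie^N$. Since scalar matrices are central, every element of $\slie^N=[\mathfrak a,\mathfrak a]$ is the linear part of an element of $\mathfrak h$.

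\textbf{Step 2: separating the blocks.} Let $\mathfrak p$ be the projection of $\mathfrak h$ on block $j$, and let $\mathfrak h_j$ be the set of elements of $\mathfrak h$ that vanish in all other blocks. It is an ideal of $\mathfrak p$. If two elements of $\mathfrak h$ have zero linear parts outside block $j$, their bracket lies in $\mathfrak h_j$. By Step 1, every matrix in $\slie$ is then the linear part of an element of $\mathfrak h_j$.

Let $\mathfrak w\subseteq\mathfrak p$ be the subspace with zero linear part. Bracketing with $\mathfrak h_j$ makes $\mathfrak w$ a submodule of a direct sum of copies of the $\slie$-module of quadratic forms. That module is irreducible and nontrivial, so $\mathfrak w=[\mathfrak h_j,\mathfrak w]\subseteq\mathfrak h_j$. It follows that $\mathfrak h_j$ contains every element of $\mathfrak p$ with traceless linear part. In particular, it contains $Z_{DJ_j}$ whenever $\tr(DJ_j)=0$.

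\textbf{Step 3: the rank.} Given $y\ne0$ and $v\in\R^d$, choose a symmetric $D$ with $DJ_jy=v$. Adding a multiple of $ww^\top$ with $0\neq w\perp J_jy$, we can arrange that $\tr(DJ_j)=0$. So, on $\{y\ne0\}$, the fields found in Step 2 span the same distribution as the fields $(v,-\frac12y\wedge v)$, $v\in\R^d$. The brackets of the latter are $(0,-v\wedge v')$, and they supply all the remaining directions of block $j$.
\end{proof}

\begin{prop}\label{prop:mobius}
Let $X=(\mu_1,\dots,\mu_N)$ be generic. If $\nu_j\in G\mu_j$ and $m(\nu_j)\ne0$ for all $j$, then a first-order program maps $X$ exactly to $(\nu_1,\dots,\nu_N)$. Consequently, $\Rr_1(X)=\prod_j\Oo(\mu_j)$.
\end{prop}

\begin{proof}
Write the $j$-th prompt as $g_j\mu_j^c$. First-order steps lift to the smooth complete vector fields $F_D$ on $G^N$ given by
\[
\dot g_j=\beta_{b_j}g_j,\qquad b_j=D\,m(g_j\mu_j^c).
\]
Since $F_{-D}=-F_D$, reachability is an equivalence relation. A component $g_j\in\SO(d)$ does not move, so the connected open set $\Omega:=(G\setminus\SO(d))^N$ is invariant. By Lemma~\ref{lem:centre}(i), it suffices to show that each class in $\Omega$ is open. Flows are diffeomorphisms, so one interior point is enough. By the Chow--Rashevskii theorem \cite[Chapter 5]{AS}, it is therefore enough to find in each class one point at which the brackets of the $F_D$ span the tangent space.

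Follow $F_{-I}$ from any point of the class. By Lemma~\ref{lem:centre}(ii), we obtain a sequence in the class with components
\[
T_{\delta_j^ny_j^n}\,k_j^n,\qquad 0<\delta_j^n\to0,\qquad |y_j^n|=1,\qquad y_j^n\to y_j,\qquad k_j^n\to k_j\in\SO(d).
\]
Dropping the indices, we use near each component the coordinates $(y,A)\in\R^d\times\mathfrak{so}(d)$ defined by
\[
g=R\,T_z\,k,\qquad z=\delta y,\qquad R=\exp(\delta^2A).
\]
The equation $\dot g=\beta_bg$ becomes $R^{-1}\dot R+\dot T_zT_z^{-1}=\beta_{R^\top b}$. Since $[\beta_z,\beta_v]=z\wedge v$, the derivative of the exponential map gives $\dot T_zT_z^{-1}=\beta_{\dot z}+\frac12z\wedge\dot z+O(|z|^2|\dot z|)$. Thus
\[
\dot z=R^\top b+O(|z|^2|b|),\qquad R^{-1}\dot R=-\tfrac12\,z\wedge R^\top b+O(|z|^2|b|).
\]
By \eqref{eq:dm}, $b=\delta DJy+O(\delta^2)$ with $J=J(k\mu^c)$. We conclude that
\[
(\dot y,\dot A)=Z_{DJ}(y,A)+O(\delta).
\]
By Taylor's formula, the right-hand side is smooth in $(\delta,k,y,A)$ up to $\delta=0$. In these coordinates $F_D$ therefore converges, locally with all derivatives, to $(Z_{DJ_1},\dots,Z_{DJ_N})$, where $J_j=J(k_j\mu_j^c)$.

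The matrices $J_j$ are pairwise distinct, because $\tr\big((I-J_j)^2\big)=\tau(\mu_j)$. By Lemma~\ref{lem:lie}, finitely many iterated brackets of the limit fields form a basis at $(y_j,0)_{j}$. For large $n$, the same brackets of the $F_D$ form a basis at $(y_j^n,0)_j$, as required. The last claim holds since $\Omega$ is dense in $G^N$.
\end{proof}

\subsection{Simultaneous control by diffeomorphisms}

To deform one prompt alone, we first concentrate all the others. The next lemma shows that a concentrated prompt keeps its shape, up to a M\"obius map, during a second-order step.

\begin{lemma}\label{lem:gate}
Let $\nu\in\Pp$ and $q\in\Sp$ satisfy $\nu(\{-q\})=0$. Fix a second-order step with $D=ww^\top$, and let $\nu_r$ be the image of $T_{rq}\nu$ under it. As $r\to\infty$, we have $\nu_r\to\delta_q$, and $h_r\nu_r\to\nu$ for suitable $h_r\in G$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the duration. By \ref{S2}, $\nu_r=E_{\sqrt{s_r}\,w}T_{rq}\nu$ with $s_r\le\sigma$. The maps $E_{\sqrt s\,w}$, $s\le\sigma$, are uniformly Lipschitz and $T_{rq}\nu\to\delta_q$. So the variance tends to zero uniformly during the step, which gives $s_r\to0$ and $\nu_r\to\delta_q$.

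Choose rotations $k_r\to I$ such that $f_r:=k_rE_{\sqrt{s_r}\,w}$ fixes $q$, and put $h_r:=T_{-rq}k_r$. In stereographic coordinates centred at $q$, the measure $h_r\nu_r$ is the image of $\nu$ under $y\mapsto e^rf_r(e^{-r}y)$. This map tends pointwise to the identity, because $f_r(0)=0$ and $f_r\to\mathrm{id}$ in $C^1$ near $0$.
\end{proof}

We also need a density statement for the available maps. It is of the same kind as the results on the sphere in \cite{ASar}.

\begin{lemma}\label{lem:dense}
Every element of $\Diff$ is a uniform limit of words $E_{v_k}g_k\cdots E_{v_1}g_1$ with $v_i\in\R^d$ and $g_i\in G$.
\end{lemma}

\begin{proof}
The words form a group: if $v_1,\dots,v_d$ are orthogonal and of equal length, then $E_{v_1}\cdots E_{v_d}=\mathrm{id}$. Let $\mathfrak l$ be the set of smooth vector fields whose flows lie in the uniform closure of this group. By the Trotter and commutator formulas, $\mathfrak l$ is a Lie algebra. By Gr\"onwall's lemma, it contains every smooth field that is a uniform limit of its elements.

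Write $\ell_a(x)=\ip ax$ and $B_a(x)=P_x^\perp a$. For $|a|=1$, we have $B_a,\ell_aB_a\in\mathfrak l$ and
\[
[B_a,\ell_a^kB_a]=k\big(\ell_a^{k-1}-\ell_a^{k+1}\big)B_a .
\]
By induction, $\ell_a^kB_a\in\mathfrak l$ for all $k$. Powers of linear forms span the polynomials, so $\mathfrak l$ contains the spherical gradient of every polynomial. For orthonormal $a,b$, it then contains both
\begin{align*}
[B_b,\ell_a^kB_a]&=(1-k)\,\ell_a^k\ell_bB_a-\ell_a^{k+1}B_b,\\
\nabla_{\Sp}(\ell_a^{k+1}\ell_b)&=(1+k)\,\ell_a^k\ell_bB_a+\ell_a^{k+1}B_b,
\end{align*}
and hence $\ell_a^{k+1}B_b$. Thus $fB_b\in\mathfrak l$ for every polynomial $f$ and every $b$. By the Weierstrass theorem, $\mathfrak l$ contains all smooth fields. Finally, an isotopy is the flow of a time-dependent field, which we approximate by fields that are piecewise constant in time.
\end{proof}

\begin{prop}\label{prop:diff}
If $X=(\mu_1,\dots,\mu_N)$ is generic, then $\Rr_2(X)=\prod_j\overline{\Diff\,\mu_j}$.
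\end{prop}

\begin{proof}
Programs act by elements of $\Diff$, which gives one inclusion. For the other, let $X[\Psi]$ denote the family obtained by replacing $\mu_j$ with $\Psi\mu_j$, for a fixed index $j$.

\textbf{Step 1: one letter.} Suppose that $\ip{v}{\Sigma(\mu_j)v}>0$ and that $X[E_v]$ is generic. We claim that $X[E_v]\in\Rr_2(X)$. Choose $q$ such that no $\mu_i$ charges $-q$. For large $r$, Proposition~\ref{prop:mobius} lets us replace $\mu_i$ by $T_{rq}\mu_i$ for all $i\ne j$, with $\mu_j$ unchanged. Then we apply the step of \ref{S2} that takes $\mu_j$ to $E_v\mu_j$. By Lemma~\ref{lem:gate}, the other entries have means tending to $q$, and they have M\"obius images tending to $\mu_i$. Since $\tau$ is invariant and continuous, the resulting family is generic for large $r$. A second application of Proposition~\ref{prop:mobius} leads to those M\"obius images, and the claim follows as $r\to\infty$.

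\textbf{Step 2: words.} Words of length $k$ are parametrized by the connected analytic manifold $(\R^d\times G)^k$. Apply the letters of a word successively to $\mu_j$. We call the word good if all intermediate families are generic and the variance condition of Step 1 holds at each letter $E_{v_i}$. By Lemma~\ref{lem:centre}(iii), these conditions ask that finitely many analytic functions be nonzero. None of them vanishes identically: genericity holds when all letters are the identity, and the variance conditions can be met since $\Sigma(\mu_j)\ne0$. Hence good words are dense.

For a good word $\Psi$, Step 1, Proposition~\ref{prop:mobius} and \eqref{eq:trans} show that $X[\Psi]$ is a generic element of $\Rr_2(X)$. By Lemma~\ref{lem:dense}, its $j$-th entry can be taken arbitrarily close to any element of $\Diff\,\mu_j$, while its other entries are those of $X$. Repeating this for $j=1,\dots,N$ concludes the proof.
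\end{proof}

\begin{remark}\label{rem:targets}
If $\mu$ is non-atomic, then $\overline{\Diff\,\mu}=\Pp$. Indeed, by the Besicovitch covering theorem, finitely many disjoint closed caps of mass less than $\eta$ cover all but $\eta$ of the mass. We divide them into groups that approximate the weights of a finitely supported target, using consecutive caps if $d=2$. An isotopy then shrinks each cap and carries it close to the corresponding atom. Similarly, if $d\ge3$ and $\mu$ consists of $n$ distinct tokens, then $\overline{\Diff\,\mu}$ is the set of all $n$-token empirical measures.
\end{remark}

\subsection{Absolutely continuous prompts}

We now remove the genericity assumption for prompts with a density. The use of a rank-one matrix that fixes one prompt and concentrates another, in Step 3 below, also appears in the disentangling argument of \cite{GRR}.

\begin{lemma}\label{lem:ac}
Let $\mu_1,\dots,\mu_N$ be absolutely continuous, with the $2N$ measures $\mu_j,\check\mu_j$ pairwise distinct. Then there is a smooth compactly supported $D:(0,\infty)\to\Sym(d)$ such that, for all small $\lambda>0$, the single head $\lambda D_t$ maps this family to a generic one.
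\end{lemma}

\begin{proof}
For a head $\sum_k\lambda_kD^k_t$, the token flow solves an ordinary differential equation in $C(\Sp;\R^d)$ whose right-hand side is analytic in the state and in $(\lambda_k)$. So the final values of $|m(\mu_j)|^2$ and $\tau(\mu_i)-\tau(\mu_j)$ are analytic in $(\lambda_k)$. If each of them is nonzero for some compactly supported head, then all of them are nonzero for a linear combination of these heads, and also for its small positive multiples. We may therefore treat the conditions one at a time. Since they are open, Lemma~\ref{lem:realize} with $\rho\equiv1$ allows us to use programs.

\textbf{Step 1: nonzero means.} Suppose that $m(E_v\mu)=0$ for all $v$. With $u=\ip wx$, this gives $\int u(1+\kappa u^2)^{-1/2}\dd\mu=0$ for all $\kappa\ge0$ and all unit vectors $w$. Expanding in $\kappa$, we find that all odd moments vanish, so $\mu=\check\mu$. Hence \ref{S2} makes the mean of any given $\mu_j$ nonzero, and some head makes all the means nonzero. The resulting family still satisfies the hypothesis, by backward uniqueness and the symmetry of \eqref{eq:pde}. It remains to separate the values of $\tau$ for two of its entries $\mu,\nu$.

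\textbf{Step 2: non-parallel means.} First-order steps keep the means nonzero. Suppose that they also keep them parallel, say $m(\nu)=c\,m(\mu)$ along every first-order program. Differentiating along a step, with $b=Dm(\mu)$, gives
\[
c\,\big(J(\nu)-J(\mu)\big)b=\dot c\,m(\mu).
\]
The direction of $b$ is arbitrary, so the traceless symmetric matrix $J(\nu)-J(\mu)$ has rank at most one. It therefore vanishes, and $c$ is constant.

Take $D=ww^\top$ with $\ip{w}{m(\mu)}>0$. By \ref{S1}, both measures tend to Dirac masses, so $|c|=1$. Replacing $\nu$ by $\check\nu$ if necessary, assume $c=1$. Then both measures move by the same maps $T_{sw}$. With $u=\ip wx$ and $\theta=\tanh s$, we have
\[
\ip{w}{T_{sw}(x)}=\frac{u+\theta}{1+\theta u}=u+(1-u^2)\sum_{k\ge0}(-u)^k\theta^{k+1},
\]
and this function has the same integral under $\mu$ and $\nu$ for all $\theta\in[0,1)$. Hence all moments of $u$ agree. This holds for an open set of $w$, so $\mu=\nu$, a contradiction. We may thus assume that the means are not parallel.

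\textbf{Step 3: different invariants.} Suppose that $\tau(\mu)=\tau(\nu)$. We first find $v$ with $\tau(E_v\mu)\ne\tau(\mu)$. By continuity, some unit vector $w$ satisfies $\mu\{\ip wx>0\}=\frac12$, and then $E_{nw}\mu\to\frac12(\delta_w+\delta_{-w})$. By \ref{conv}, every limit point of the centred measures $(E_{nw}\mu)^c$ has an atom of mass at least $\frac12$. Being centred, it has the form $\frac12(\delta_p+\delta_{-p})$. So $\tau(E_{nw}\mu)\to1>\tau(\mu)$, and we take $v=nw$ with $n$ large.

Now choose a unit vector $q\perp m(\mu)$ with $\ip q{m(\nu)}>0$. By \ref{S1}, we can reach $(\mu,T_{rq}\nu)$ for any $r>0$. We then apply the step that takes $\mu$ to $E_v\mu$. By Lemma~\ref{lem:gate}, the invariant of the second entry tends to $\tau(\nu)\ne\tau(E_v\mu)$ as $r\to\infty$.
\end{proof}

\section{Sharp thresholds for the Transformer PDE}\label{sec:sharp}

\subsection{Interpolation under a depth normalization}

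We say that a weight path \emph{steers $X$ to $Y$ within $\eta$} if, at some common time $T$, the solution starting from each entry of $X$ is at distance at most $\eta$ from the corresponding entry of $Y$. We can now prove our main result.

\begin{thm}\label{thm:interp}
Let $X=(\mu_1,\dots,\mu_N)$ be admissible, $Y=(\nu_1,\dots,\nu_N)\in\Pp^N$, and let $\rho$ be a profile.
\begin{enumerate}
\item Let $\rho\notin L^1$ and $\nu_j\in\Oo(\mu_j)$ for all $j$. For every $\eta>0$, a one-headed path obeying $\rho$, with cost and variation at most $\eta$, steers $X$ to $Y$ within $\eta$. This applies in particular to arbitrary Dirac targets.
\item Conversely, if for every $\eta>0$ some weight path of cost at most $\eta$ steers $X$ to $Y$ within $\eta$, then $\nu_j\in\Oo(\mu_j)$ for all $j$.
\item Let $\rho\notin L^2$ and $\nu_j\in\overline{\Diff\,\mu_j}$ for all $j$. For every $\eta>0$, a one-headed path obeying $\rho$ steers $X$ to $Y$ within $\eta$. So does a two-headed path obeying $\rho$ with variation at most $\eta$. If the $\mu_j$ are non-atomic, this applies to every $Y\in\Pp^N$.
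\end{enumerate}
In \textup{(i)} and \textup{(iii)}, the weights can be taken compactly supported in $(0,T)$.
\end{thm}

\begin{proof}
For generic $X$, claims (i) and (iii) follow from Propositions~\ref{prop:mobius} and~\ref{prop:diff}, Lemmas~\ref{lem:orbit} and~\ref{lem:realize}, and Remark~\ref{rem:targets}. Otherwise, choose $\Psi_j$ in $G$, respectively in $\Diff$, with $\W(\Psi_j\mu_j,\nu_j)<\eta/2$. We first apply the head $\lambda D_t$ of Lemma~\ref{lem:ac}. For small $\lambda$ it obeys $\rho$, has cost and variation below $\eta/2$, and produces a generic family $(\mu_j')$ with $\W(\Psi_j\mu_j',\nu_j)<\eta/2$. Then we use the generic case, with the shifted profile, the targets $\Psi_j\mu'_j$ and the tolerance $\eta/2$.

For (ii), Theorem~\ref{thm:rigid}(ii) gives $\nu_j=\lim_ng_n\Psi_n\mu_j$, where $g_n\in G$ and the bi-Lipschitz constants of $\Psi_n$ tend to $1$. A subsequence of $\Psi_n$ converges to a rotation, and Lemma~\ref{lem:orbit} applies.
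\end{proof}

\begin{remark}
The hypotheses are sharp. If $\rho\in L^1$, then \eqref{eq:factor} gives $|\Phi_t(x)-\Phi_t(y)|\ge e^{-\int\rho}|x-y|$, so a prompt that is not a Dirac mass stays away from all Dirac masses. If $\rho\in L^2$, then Theorem~\ref{thm:clusters} below keeps non-atomic prompts away from $\frac12(\delta_w+\delta_{-w})$. A relation $\mu_i=\mu_j$ with $i\neq j$, or $\mu_i=\check\mu_j$, persists for all times and rules out arbitrary targets.

Part (i) also shows that the cost provides no modulus of continuity at all, even if the variation is bounded too. By Remark~\ref{rem:generic}, the two prompts of a generic pair can be arbitrarily close, and they can be sent near antipodal tokens at arbitrarily small cost.
\end{remark}

\subsection{The cost of two clusters}

Fix $0<p<\frac12$. A measure has \emph{two $\varepsilon$-clusters} if it gives mass at least $p$ to each of two sets of diameter at most $\varepsilon$ and mutual distance at least $1$. Let $\mathcal C(\mu_0,\varepsilon)$ be the infimum of $M(t)$ over all weight paths and all times for which $\mu_t$ has two $\varepsilon$-clusters.

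\begin{thm}\label{thm:clusters}
If $\mu_0$ is non-atomic, there is $C=C(\mu_0,p)$ such that $\mathcal C(\mu_0,\varepsilon)\ge\log(1/\varepsilon)-C$ for all $\varepsilon\in(0,1)$. If $\mu_0$ has a bounded density, then
\[
\mathcal C(\mu_0,\varepsilon)=\log(1/\varepsilon)+O(1)\qquad\text{as }\varepsilon\to0 .
\]
\end{thm}

\begin{proof}
\textbf{Step 1: lower bound.} Choose $r>0$ such that every set of diameter at most $r$ has $\mu_0$-mass less than $p$. The preimages of the two clusters under $\Phi_t$ then contain pairs $x,x'$ and $y,y'$ with $|x-x'|,|y-y'|>r$. The cross-ratio $[x,x',y,y']$ is at most $4/r^2$, and that of the images is at least $1/\varepsilon^2$. Theorem~\ref{thm:rigid}(i) gives $M(t)\ge\log(r/2\varepsilon)$.

\textbf{Step 2: upper bound.} Choose a unit vector $w$ such that $u=\ip wx$ is positive with $\mu_0$-probability $\frac12$, and run the second-order step with $D=ww^\top$. The function $u_s:=\ip{w}{E_{\sqrt s\,w}(x)}$ has the sign of $u$ and satisfies $1-u_s^2\le\min(1,e^{-2s}/u^2)$. Since $\mu_0\{|u|\le\theta\}\le C\theta$, we get
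\[
h(s):=\int(1-u_s^2)\dd\mu_0\le Ce^{-s},\qquad\Big|\int u_s\dd\mu_0\Big|=\Big|\int(u_s-\operatorname{sign}u)\dd\mu_0\Big|\le h(s).
\]
So the variance of $u_s$ is positive, continuous and at least $1-2Ce^{-s}$. By \ref{S2}, the parameter $s$ is reached after a duration of at most $s+C'$.

Choose $\theta>0$ with $\mu_0\{\pm u>\theta\}>p$ for both signs, and take $s=\log(4/\theta\varepsilon)$. The two sets are mapped into the open caps of radius $\varepsilon/2$ around $\pm w$. These caps have mass greater than $p$, which is an open condition on the measure. Lemma~\ref{lem:realize} with $\rho\equiv1$ then gives $\mathcal C(\mu_0,\varepsilon)\le s+C'$.
\end{proof}

In particular, the exponent $2$ in Theorem~\ref{thm:rigid}(i) cannot be lowered, since Step 1 would then contradict Step 2.

\subsection{Long-time behavior}

Let $\omega$ be the set of limit points of $\mu_t$ as $t\to\infty$. If the weights obey an integrable profile, the velocity is integrable in time and $\omega$ is a single point. The other two regimes are described by the following result.

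\begin{thm}\label{thm:omega}
Let $\mu_0$ be non-atomic.
\begin{enumerate}
\item If $M(\infty)<\infty$, then, with $\Psi_\infty$ as in Theorem~\ref{thm:rigid},
\[
\omega\subseteq G\Psi_\infty\mu_0\,\cup\,\{\delta_x:x\in\Sp\}.
\]
In particular, every limit point is either non-atomic or a single Dirac mass.
\item If $m(\mu_0)\ne0$ and $\rho\notin L^1$, this inclusion is an equality for some one-headed path obeying $\rho$, with arbitrarily small cost and variation.
\item If $m(\mu_0)\ne0$ and $\rho\notin L^2$, then $\omega=\Pp$ for some two-headed path obeying $\rho$, with arbitrarily small variation.
\end{enumerate}
\end{thm}

\begin{proof}
Claim (i) follows from Theorem~\ref{thm:rigid}(iii) and Lemma~\ref{lem:orbit}.

For the other claims, fix $\eta>0$. We build the path on consecutive intervals $[t_k,t_{k+1}]$, $k\ge1$, of length at least one, keeping $m(\mu_{t_k})\ne0$. A single non-atomic measure with nonzero mean is generic, so the previous results apply at every stage with the shifted profile.

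For (ii), choose a finite $2^{-k}$-net of $G\mu_{t_k}$ made of measures with nonzero mean. By Proposition~\ref{prop:mobius}, a first-order program visits all its points. We realize it by Lemma~\ref{lem:realize}, with a tolerance below $\eta2^{-k}$ and small enough to keep the final mean nonzero. The total cost and variation are at most $\eta$. For each $g\in G$, the measures $g\Psi_{t_k}\mu_0$ belong to $G\mu_{t_k}$ and converge to $g\Psi_\infty\mu_0$. Hence $g\Psi_\infty\mu_0\in\omega$. Since $\omega$ is closed, it also contains the Dirac masses.

For (iii), take a dense sequence of measures with nonzero mean, in which each term is repeated infinitely often. At stage $k$, we steer to its $k$-th term by Theorem~\ref{thm:interp}(iii), choosing the tolerance as above.
\end{proof}

\begin{remark}
In (ii) and (iii) we have $\int_0^\infty|\dot\Theta_t|\dd t<\infty$ and $\Theta_t\to\delta_0$, so every measure is stationary for the limiting weights. In case (iii), the inclusion of $\omega$ in the stationary set stated in \cite[Section 4.4]{source} is therefore an equality. Under that hypothesis it cannot be strengthened to convergence, or to any clustering property of the limit points.
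\end{remark}

\section{Conclusions and Future Directions}

The squared norm of the weights measures how far the token flow is from a M\"obius map. It gives the exact logarithmic cost of two clusters, but it does not restrict the M\"obius factor, and this factor alone can assign arbitrary output tokens to finitely many admissible prompts. Robustness and interpolation are consequently governed by two different thresholds, $L^1$ and $L^2$, and the $1/t$ normalization falls between them. At finite cost and with bounded weights, robustness is restored by requiring in addition that the mean head be integrable in depth.

\subsection{Future Research Directions}

Our constructions do not quantify the depth needed for a given accuracy. We have not determined the optimal cost of three or more clusters, nor whether one head of small variation suffices in Theorem~\ref{thm:interp}(iii). Finally, the rigidity theorem concerns pure attention. A perceptron does not preserve cross-ratios, and it would be useful to know how the cost of a given target is best divided between the two components.

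\end{document}
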